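# On Layered Threshold Networks: Computing Parallel XORs in Constant Depth Needs Width n + Ω(n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the layered connectionist machines of [Ho, 1989], whose threshold neurons have arbitrary real weights and read only the preceding layer. Let $P_n$ be the map from $n$ bits to $n$ bits that replaces each of $n/2$ disjoint pairs $(u,v)$ by $(u\oplus v,v)$. Two layers of width $3n/2$ compute $P_n$. We prove that for $1\le k\le n/2$, a machine of width $n+k$ needs more than $\log\log(n/k)-3$ layers, and that $O(\log(n/k))$ layers suffice. Hence bounded depth is possible exactly when $k=\Omega(n)$. When the fan-in is bounded by a constant $s\ge3$, the optimal depth is $\Theta(\log(n/k))$. The $\log\log$ lower bound also holds, up to an additive constant, for parallel copies of any fixed permutation that does not commute with complementation. The proof shows that threshold layers which stay close to full entropy can amplify the difference between two computations only slowly.

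## 1 Introduction

[Ho, 1989] compares two ways of extending a layered connectionist machine, adding layers and increasing width, and recommends the second. The lower bounds in that paper come from counting machines, so they name no hard function. Counting has since been made tight up to a constant factor for a wide range of layer sizes [Baldi and Vershynin, 2019]. It still does not tell us whether a given function with a wide, shallow machine also has a narrow machine with a few more layers.

We show that this can fail for the first example in Ho's paper, the exclusive or, once many copies are computed side by side. For even $n$, put

$$P_n(u,v)=(u\oplus v,\;v),\qquad u,v\in\{0,1\}^{n/2}.$$

This map is a permutation, so every layer needs at least $n$ neurons. Two layers of width $3n/2$, with $O(n)$ nonzero weights, compute it. Our main result is that **every machine of width $n+o(n)$ for $P_n$ has unbounded depth**, even with $n^2$ arbitrary real weights per layer. More precisely, for $1\le k\le n/2$, the least number $t$ of layers at width $n+k$ satisfies

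$$\log\log\frac nk-3\;<\;t\;\le\;2+4\left\lceil\log\frac n{2k}\right\rceil .$$

All logarithms are to base 2. For constant fan-in at least 3, the upper bound is optimal up to a constant factor. For unrestricted fan-in we do not close the gap. The lower bounds use both that links cannot skip layers and that the $n$ outputs retain the information in the input.

The known explicit bounds for threshold circuits do not give this result. Superlinear wire bounds hold at every constant depth [Impagliazzo et al., 1997; Zhou and Li, 2026], but a single layer of our machines may have $n^2$ wires. The superlinear gate bounds of [Kane and Williams, 2016] concern depth two and a restricted form of depth three. In any case, $P_n$ has linearly many gates and wires at depth two. We know of no published superconstant depth bound for an explicit map, with arbitrary weights, at widths larger than the input size.

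The closest work in method concerns noise stability. [Peres, 2004] proves that independent noise of rate $\delta$ on a uniform input changes a threshold function with probability $O(\sqrt\delta)$. [Jonasson et al., 2023] follow a square-root recursion of this kind through many layers with random Gaussian weights. In a machine with adversarial weights, a hidden layer is not uniform and its noise is not independent. Our main step, Lemma 2, obtains a similar recursion from the sole assumption that the layers have nearly full entropy.

## 2 Layered Connectionist Models of Nearly Minimal Width

**Definition** A *machine* with $t\ge1$ layers and width $w\ge n$ has neuron sets $L_0,\ldots,L_t$, where $|L_0|=|L_t|=n$ and every $|L_i|\le w$. The layer $L_0$ holds the input. For $i\ge1$, each neuron of $L_i$ has a real weight vector $a$ and a real threshold $b$. Its value is 1 if $a\cdot z>b$ and 0 otherwise, where $z$ lists the values in $L_{i-1}$. The output is $L_t$. The *fan-in* of the machine is the largest number of nonzero weights of one neuron.

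Let $N_n(t,w)$ be the class of maps computed by such machines. We pad each layer with zeros, so that its values form a vector in $\{0,1\}^w$. We write $\operatorname{dist}$ for Hamming distance, $\bar x$ for the complement of $x$, $H$ for Shannon entropy, and $h$ for the binary entropy function.

**Example 1** Let the first layer copy $u$ and $v$ and compute $c_j=u_j\wedge v_j$ for each $j$. Then $u_j\oplus v_j=1$ exactly when $u_j+v_j-2c_j>0$. So $P_n\in N_n(2,3n/2)$.

Call two machines *twins* if they have the same neurons and weights. Their thresholds may differ. The *dual* of a map $f$ is $f^*(x)=\overline{f(\bar x)}$, and $f$ is *self-dual* if $f^*=f$.

Every machine $M$ has a twin $M^*$ that computes the dual map. To construct it, first raise the thresholds slightly so that no weighted sum equals its threshold. This does not change any value. Then replace each threshold $b$ by $\sum_j a_j-b$. The new neuron fires on $\bar z$ exactly when the old one does not fire on $z$. The claim follows by induction on the layers.

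**Example 2** We have $P_n^*(u,v)=(\overline{u\oplus v},\,v)$. Thus $P_n$ and $P_n^*$ differ in exactly $n/2$ outputs on every input.

Our plan is to show that twins of small depth and nearly minimal width cannot move so far apart. We use the standard inequality

$$h(p)\le 1-\frac{2}{\ln 2}\Big(p-\frac12\Big)^2. \tag{1}$$

The first lemma is a conditional version of the entropy argument in [Impagliazzo et al., 2014].

**Lemma 1** *Let $Z$ be a random vector in $\{0,1\}^w$ with $H(Z)\ge w-K$. Let $D$ be a random variable with finitely many values, and put $p_j=\mathbb E[Z_j\mid D]$. Then*

$$\sum_{j}\mathbb E\Big(p_j-\frac12\Big)^2\le\frac{\ln2}{2}\big(K+H(D)\big),\qquad \sum_{j}\mathbb E\Big|p_j-\frac12\Big|\le\sqrt{\frac{\ln2}{2}\,w\,\big(K+H(D)\big)}.$$

**Proof.** By subadditivity,

$$w-K-H(D)\le H(Z\mid D)\le\sum_jH(Z_j\mid D)=\sum_j\mathbb E\,h(p_j).$$

Now (1) gives the first inequality, and Cauchy–Schwarz gives the second. □

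**Definition** A *double run* consists of twins $M,M'$ and random inputs $X,X'$, with any joint distribution. Let $U_i$ be the value of layer $i$ of $M$ on $X$, and let $V_i$ be the value of layer $i$ of $M'$ on $X'$. Put

$$\delta_i=\frac1w\,\mathbb E\operatorname{dist}(U_i,V_i).$$

The double run has *deficiency at most $K$* if both $H(U_t)$ and $H(V_t)$ are at least $w-K$.

Since $U_t$ is a function of $U_i$, the deficiency bound gives $H(U_i)\ge w-K$ for every $i$. The same holds for $V_i$.

Put $\varphi(\delta)=\delta\log(2e/\delta)$ and $\varphi(0)=0$. This function is increasing on $[0,2]$.

**Lemma 2** *In a double run of deficiency at most $K$, for $1\le i\le t$,*

$$\delta_i^2\le 2\ln2\,\Big(\frac Kw+\varphi(\delta_{i-1})\Big).$$

**Proof.** Let $D=U_{i-1}-V_{i-1}\in\{-1,0,1\}^w$. Consider neuron $j$ of layer $i$, with weight vector $a$ and with thresholds $b$ in $M$ and $b'$ in $M'$. On the event $D=d$,

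$$U_{ij}=1\iff a\cdot U_{i-1}>b,\qquad\quad V_{ij}=1\iff a\cdot U_{i-1}>b'+a\cdot d.$$

These conditions compare the same quantity with two constants, so one of them implies the other. Hence, once $D$ is given, $U_{ij}-V_{ij}$ is either never negative or never positive. This is trivially true of padded coordinates as well. It follows that

$$\begin{aligned}\Pr[U_{ij}\ne V_{ij}\mid D]&=\big|\,\mathbb E[U_{ij}\mid D]-\mathbb E[V_{ij}\mid D]\,\big|\\&\le\Big|\mathbb E[U_{ij}\mid D]-\frac12\Big|+\Big|\mathbb E[V_{ij}\mid D]-\frac12\Big|.\end{aligned}$$

Take expectations, sum over $j$, and apply Lemma 1 to $U_i$ and to $V_i$. We obtain

$$w\delta_i\le\sqrt{2\ln2\cdot w\,\big(K+H(D)\big)}.$$

It remains to bound $H(D)$. Let $q_j=\Pr[D_j\ne0]$. The average of the $q_j$ is $\delta_{i-1}$, and $H(D_j)\le h(q_j)+q_j$. By concavity of $h$ and the bound $h(\delta)\le\delta\log(e/\delta)$,

$$H(D)\le w\big(h(\delta_{i-1})+\delta_{i-1}\big)\le w\,\varphi(\delta_{i-1}).\qquad\square$$

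The first step of this proof uses the classical fact that threshold functions with the same weights are nested [Muroga, 1971]. Conditioning on the whole difference vector makes that fact available, at a cost in entropy that is small while the two computations are close.

To iterate the lemma, define $d_j=6\cdot2^j\cdot2^{-2^j}$. Then $d_3=3/16$, and $d_j\to0$.

**Theorem 3** *Let $j\ge1$. Suppose that a double run with $t$ layers and width $w$ has deficiency at most $2^{-2^{t+j}}w$, and that $\delta_0\le d_{t+j}$. Then $\delta_t\le d_j$.*

**Proof.** We show by induction on $i$ that $\delta_i\le d_{t+j-i}$. Let $1\le i\le t$ and $q=2^{t+j-i}$, so that $q\ge2$. The induction hypothesis says that

$$\delta_{i-1}\le12q\,4^{-q}\le 3/2.$$

Since $\varphi$ is increasing on $[0,2]$ and $12q\ge2e$, we get $\varphi(\delta_{i-1})\le24q^24^{-q}$. The deficiency is at most $4^{-q}w$, because $2q\le2^{t+j}$. Lemma 2 now gives

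$$\delta_i^2\le2\ln2\,(1+24q^2)\,4^{-q}\le 50\ln2\cdot q^24^{-q}<36\,q^24^{-q}.$$

So $\delta_i\le6q\,2^{-q}=d_{t+j-i}$. □

**Theorem 4** *Let $n$ be even and $k\ge0$. If $P_n\in N_n(t,n+k)$, then*

$$\frac{k}{n+k}>2^{-2^{t+3}}.$$

*In particular $k\ge1$, and $t>\log\log(1+n/k)-3$.*

**Proof.** Let $M$ compute $P_n$ with width $w=n+k$. Run $M$ and $M^*$ on the same uniform input, so that $\delta_0=0$. Both machines compute permutations, so the deficiency is at most $k$.

Suppose that $k/w\le2^{-2^{t+3}}$. Theorem 3 with $j=3$ gives $\delta_t\le3/16$. But Example 2 gives

$$\delta_t=\frac{n}{2w}=\frac12\Big(1-\frac kw\Big)>\frac14,$$

a contradiction. □

Ho asks whether width $\max\{n,m\}$ suffices, at some depth, for all maps with $n$ inputs and $m$ outputs. The case $k=0$ gives a negative answer for even $n=m$. That case is elementary, since a balanced threshold function is self-dual. The content of Theorem 4 is the range $1\le k=o(n)$, where neurons need not be balanced and $P_n$ becomes computable.

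Next we show that narrow machines of constant depth are wrong on all but an exponentially small fraction of the inputs.

**Theorem 5** *Let $n$ be even and $\varepsilon=2^{-2^{t+4}}$. A machine with $t$ layers and width at most $(1+\varepsilon)n$ outputs $P_n(x)$ on fewer than $2^{(1-\varepsilon)n}$ inputs $x$.*

**Proof.** Suppose that $M$, of width $w\le(1+\varepsilon)n$, is correct on a set $S$ with $|S|\ge2^{(1-\varepsilon)n}$. Then $M^*$ agrees with $P_n^*$ on $\bar S=\{\bar x:x\in S\}$. Let $X$ be uniform on $S$ and $X'$ uniform on $\bar S$.

We couple $X$ and $X'$ as in [Marton, 1986]. Let $p_j=\Pr[X_j=1\mid X_1,\ldots,X_{j-1}]$, and define $p'_j$ likewise for $X'$. Draw the bits in order, comparing $p_j$ and $p'_j$ with one fresh uniform number in $[0,1]$. Given the earlier bits, the two new bits differ with probability $|p_j-p'_j|$. The chain rule and (1) give

$$\sum_j\mathbb E\Big(p_j-\frac12\Big)^2\le\frac{\ln2}{2}\,\varepsilon n,$$

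and the same bound holds for the $p'_j$. By the triangle inequality and Cauchy–Schwarz,

$$\mathbb E\operatorname{dist}(X,X')\le n\sqrt{2\varepsilon\ln2}\le2\sqrt\varepsilon\,n.$$

Run $M$ on $X$ and $M^*$ on $X'$. Note that $\sqrt\varepsilon=2^{-2^{t+3}}\le2^{-16}$. We have $\delta_0\le2\sqrt\varepsilon\le d_{t+3}$, and the deficiency is at most $w-\log|S|\le2\varepsilon n\le\sqrt\varepsilon\,w$. So Theorem 3 gives $w\delta_t\le3w/16<0.19n$.

On the other hand, $P_n$ at most doubles distances. By Example 2,

$$w\delta_t=\mathbb E\operatorname{dist}\big(P_n(X),P_n^*(X')\big)\ge\frac n2-4\sqrt\varepsilon\,n>0.49n,$$

a contradiction. □

Theorem 3 also applies to one machine run on two nearby inputs.

**Corollary 6** *Let $f$ be a permutation of $\{0,1\}^n$. Suppose that complementing some fixed input bit changes at least $n/4$ outputs on average over a uniform input. If $f\in N_n(t,n+k)$, then*

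$$\frac{k+1}{n+k}>2^{-2^{t+3}}.$$

**Proof.** Let $M'=M$, let $X$ be uniform, and obtain $X'$ by complementing that bit. With $w=n+k$, we have $\delta_0=1/w$ and deficiency at most $k$. If the inequality fails, Theorem 3 gives $n/4\le3w/16$. This is impossible, because then $k<w/4$ and so $n>3w/4$. □

**Example 3** The map $(x_1,\,x_1\oplus x_2,\ldots,x_1\oplus x_n)$ has a 2-layer machine of width $2n$, built as in Example 1. By Corollary 6, it needs $\Omega(\log\log n)$ layers at width $n+n^{0.99}$.

## 3 Adding Layers to Narrow Models

We now show that a few more layers do make up for the missing width. The construction uses one operation that needs no spare neuron.

**Lemma 7** *The map $(x,y,z)\mapsto(x\oplus y\oplus z,\,y,\,z)$ is computed by two layers of width 3.*

**Proof.** Let the first layer be

$$G(x,y,z)=\big(\mathrm{maj}(\bar x,y,z),\ \mathrm{maj}(x,\bar y,z),\ \mathrm{maj}(x,y,\bar z)\big).$$

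This map fixes $000$ and $111$ and complements the other six inputs. Therefore the majority of its three outputs is $x\oplus y\oplus z$. Also $G$ is its own inverse, so applying its second and third neurons again recovers $y$ and $z$. □

The next proof follows the method of borrowing bits with unknown values from reversible circuit design [Barenco et al., 1995].

**Theorem 8** *Let $k\ge1$ and $j\ge0$. On $n$ bits, any set of at most $2^jk$ disjoint operations $u\leftarrow u\oplus v$ can be performed, leaving the other bits unchanged, by $2+4j$ layers of width $n+k$ and fan-in 3. In particular, for $1\le k\le n/2$,*

$$P_n\in N_n\Big(2+4\Big\lceil\log\frac{n}{2k}\Big\rceil,\ n+k\Big).$$

**Proof.** We use induction on $j$. For $j=0$, use Example 1 with one spare neuron for each operation.

For $j\ge1$, split the pairs $(u_i,v_i)$ into sets $I$ and $J$ with $|J|\le|I|\le2^{j-1}k$. Choose an injection $\sigma:J\to I$. Perform three steps:

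1. For all $i\in J$, set $u_i\leftarrow u_i\oplus u_{\sigma(i)}\oplus v_i$.
2. For all $i\in I$, set $u_i\leftarrow u_i\oplus v_i$, using the induction hypothesis.
3. For all $i\in J$, set $u_i\leftarrow u_i\oplus u_{\sigma(i)}\oplus v_{\sigma(i)}$.

Steps 1 and 3 each act on disjoint triples, so each takes two layers by Lemma 7. In terms of the initial values, the final value of $u_i$ for $i\in J$ is

$$u_i\oplus u_{\sigma(i)}\oplus v_i\oplus\big(u_{\sigma(i)}\oplus v_{\sigma(i)}\big)\oplus v_{\sigma(i)}=u_i\oplus v_i.\qquad\square$$

By Theorems 4 and 8, the maps $P_n$ have bounded depth at width $n+k(n)$ if and only if $k(n)=\Omega(n)$. Ho's paper closes by asking for time and space hierarchies in multi-layered models. Near the minimal width, one explicit map gives separations of both kinds.

**Corollary 9** *Let $t\ge2$ and $\varepsilon=2^{-2^{t+3}}$. Let $n\ge1/\varepsilon$ be even, and put $w=n+\lfloor\varepsilon n\rfloor$. Then $P_n\notin N_n(t,w)$, while $P_n$ belongs to both $N_n(2,3n/2)$ and $N_n(2^{t+5}+2,\,w)$.*

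**Proof.** Apply Theorem 4, Example 1 and Theorem 8 with $k=\lfloor\varepsilon n\rfloor$. Here $k/w<\varepsilon$ and $n/(2k)\le1/\varepsilon$. □

Next we prove that Theorem 8 is optimal when the fan-in is bounded. Let $M$ have width $w$ and fan-in at most $s$, where $s\ge1$, and suppose it computes a permutation. Write $U_i(x)$ and $V_i(x)$ for layer $i$ of $M$ and of $M^*$ on the same input $x$. All these maps are injective.

For a nonempty set $S$ of inputs, put $K(S)=w-\log|S|$. Call $S$ *clean at layer $i$* if every coordinate $j$ satisfies at least one of the following:

- $U_{ij}=V_{ij}$ throughout $S$;
- $U_{ij}$ and $V_{ij}$ are both constant on $S$.

The next proof begins with a variant of the density-restoring argument of [Göös et al., 2016].

**Lemma 10** *If $S$ is clean at layer $i-1$, then some nonempty $S'\subseteq S$ is clean at layer $i$ and has $K(S')\le2^{4s+6}K(S)$.*

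**Proof.** Put $\gamma=2^{-s-1}$. For a nonempty $R\subseteq S$, call a coordinate of $U_{i-1}$ *free* if it is not constant on $R$. Let $\Phi(R)$ be the number of free coordinates minus $\log|R|$. Injectivity gives $0\le\Phi(R)\le K(R)$.

Start with $R=S$. Suppose that some set $I$ of at most $s$ free coordinates takes one pattern on more than a fraction $(1+\gamma)2^{-|I|}$ of $R$. Then replace $R$ by the inputs having that pattern, and repeat. Each replacement lowers $\Phi$ by more than $\log(1+\gamma)\ge\gamma$, and raises $K(R)$ by at most $s$. Hence the process stops with

$$K(R)\le(1+s/\gamma)K(S)\le2\cdot4^sK(S).$$

From now on, take the input uniformly from this final $R$. Any event determined by at most $s$ free coordinates has probability at most $\gamma$ above its probability for independent fair bits. Applying this to the complementary event shows that the probability is also at most $\gamma$ below.

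Since $S$ is clean, $V_{i-1}$ agrees with $U_{i-1}$ on the free coordinates and is constant on the others. So on $R$, the values $U_{ij}$ and $V_{ij}$ are threshold functions $g$ and $g'$ of the same free coordinates, at most $s$ in number, with the same weights. Thus $g\le g'$ or $g'\le g$. Call $j$ *bad* if $g\ne g'$. For a bad $j$,

$$|\mathbb E\,U_{ij}-\mathbb E\,V_{ij}|=\Pr[g\ne g']\ge2^{-s}-\gamma=\gamma,$$

and therefore

$$\Big(\mathbb E\,U_{ij}-\frac12\Big)^2+\Big(\mathbb E\,V_{ij}-\frac12\Big)^2\ge\frac{\gamma^2}{2}.$$

By Lemma 1 with constant $D$, the sum of the left side over all $j$ is at most $K(R)$. So the number $B$ of bad coordinates is at most $8\cdot4^sK(R)$.

Let $S'$ be a largest subset of $R$ on which $U_{ij}$ and $V_{ij}$ are constant for all bad $j$. Then $S'$ is clean at layer $i$, and

$$K(S')\le K(R)+2B\le34\cdot16^sK(S)\le2^{4s+6}K(S).\qquad\square$$

**Theorem 11** *Let $k\ge1$. A machine of width $n+k$ and fan-in at most $s$ that computes $P_n$ has at least*

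$$\frac{\log(n/2k)}{4s+6}$$

*layers. Hence, for fixed $s\ge3$ and $1\le k\le n/2$, the optimal depth at fan-in $s$ is $\Theta(\log(n/k))$.*

**Proof.** The set of all inputs is clean at layer 0 and has $K=k$. Applying Lemma 10 $t$ times gives a set $S$ that is clean at layer $t$ and has $K(S)\le2^{(4s+6)t}k$.

By Example 2, the first $n/2$ outputs of $M$ and $M^*$ always differ. So these outputs are constant on $S$, and injectivity gives $K(S)\ge n/2$. The matching upper bound is Theorem 8. □

Finally, we determine which permutations can take the place of the exclusive or. We need the following lemma.

**Lemma 12** *Every self-dual permutation of $\{0,1\}^c$ is computed by some machine of width $c$.*

**Proof.** Write the bits as $\pm1$, which does not affect the class of threshold functions. For a point $a$ and a coordinate $j$, consider the neuron

$$\operatorname{sign}\Big((c-2)x_j-a_j\sum_{l\ne j}a_lx_l\Big).$$

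Multiplying its argument by $x_j$ gives $-1$ if $x=\pm a$, and at least $1$ otherwise. So the neuron outputs $-x_j$ at $x=\pm a$, and $x_j$ elsewhere.

Using the same $a$ in every coordinate gives a layer that exchanges $a$ with $-a$ and fixes all other points. Now take $a'\ne\pm a$. Use $a$ in the coordinates where $a$ and $a'$ differ, and use $a'$ in the others. This layer is the cycle

$$a\to a'\to-a\to-a'\to a.$$

Layers of the second kind transpose any two antipodal pairs. Layers of the first kind correct the orientation within a pair. So every self-dual permutation is a composition of these layers. □

**Theorem 13** *Fix a permutation $g$ of $\{0,1\}^c$. For $r\ge2$ and $n=cr$, let $g^{\times r}$ apply $g$ to each of $r$ disjoint blocks. The constants below depend only on $g$.*

1. *If $g$ is self-dual, then $g^{\times r}$ has depth $O(1)$ at width $n$.*
2. *Otherwise, no machine of width $n$ computes $g^{\times r}$. For $1\le k\le n/2$, its optimal depth at width $n+k$ is at least $\log\log(n/k)-O(1)$ and at most $O(\log(n/k))$.*

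**Proof.** Part 1 follows by using Lemma 12 in every block.

Suppose that $g\ne g^*$. On a uniform input, $g^{\times r}$ and its dual differ in at least $r2^{-c}$ outputs on average. Take a machine $M$ for $g^{\times r}$ of width $w=n+k$, where $0\le k\le n/2$. Running $M$ and $M^*$ on the same uniform input gives $\delta_t\ge2^{-c}/(2c)$. Choose $j$, depending only on $c$, so that $d_j<2^{-c}/(2c)$. Theorem 3 then forces $k/w>2^{-2^{t+j}}$. This proves both lower bounds.

For the upper bound, divide the blocks into at most three groups, each with at most $r/2$ blocks, and treat the groups in turn. Give each block $x$ in the current group its own bit $v$ from outside the group. Write $y\oplus v$ for the result of adding $v$ to every bit of $y$. For all blocks of the group in parallel, perform three steps:

1. Replace $x$ by $x\oplus v$, using Theorem 8 $c$ times.
2. Apply the map $(y,v)\mapsto\big(g(y\oplus v)\oplus v,\;v\big)$. This is a self-dual permutation of $c+1$ bits, so by Lemma 12 it takes $O(1)$ layers and no spare neuron.
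3. Add $v$ to every bit of the block again.

The block now holds $g(x)$, and $v$ is unchanged. The total number of layers is $O(\log(n/k))$. □

## 4 Conclusion

We have given an explicit map for which increasing width is provably better than adding a constant number of layers. Two layers of width $3n/2$ compute $n/2$ exclusive ors in place, while no constant number of layers of width $n+o(n)$ can do so. Among parallel copies of a fixed permutation, the self-dual ones are exactly those that escape this obstruction. The constants in our lower bounds are very small, so the results are asymptotic. The method needs outputs of nearly full entropy and gives no bound for machines with one output.

Open question: with unrestricted fan-in, does $P_n$ need $\Omega(\log(n/k))$ layers at width $n+k$, as it does with bounded fan-in?
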